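# Lower bounds on the Lipschitz constant of ℓ₁ minimization, for every matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

When ℓ₁ minimization always has a unique solution, this solution is a Lipschitz function of the measurements. We show that no choice of matrix makes the Lipschitz constant dimension-free. If a matrix with a non-trivial kernel and columns of norm at most 1 recovers all $k$-sparse vectors, the constant is at least $\sqrt{k-1}/2$, however ties are broken. We then show that, near *every* matrix, the constant is typically exponential. After a Gaussian perturbation of relative size $\sigma\geqslant n^{-c}$, an $n\times N$ matrix that recovers most $k$-sparse vectors has constant at least $(N/n)^{ck}$. With no recovery assumption the constant is at least $\exp(c\sigma^2n/\log(e/\sigma))$, and this exponent is optimal up to logarithms of $\sigma$.

**Résumé**

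**Minorations de la constante de Lipschitz de la minimisation ℓ₁.** *Aucune matrice non injective, à colonnes de norme au plus 1, ne permet de retrouver tous les vecteurs $k$-parcimonieux avec une constante de Lipschitz inférieure à $\sqrt{k-1}/2$. Après une petite perturbation gaussienne d'une matrice redondante quelconque, cette constante devient exponentielle.*

## 1. Introduction

Consider a real matrix $A$ with columns $a_1,\dots,a_N\in\mathbb R^n$ and the problem

$$\min_{x\in\mathbb R^N}\|x\|_1\quad\text{such that}\quad Ax=y.\qquad P_1(y)$$

We call $x$ *identifiable* when $P_1(Ax)$ has $x$ as its only solution. Dossal [7] studies matrices satisfying condition (GP): whatever the signs, the $N$ points $\pm a_j$ are in affine general position. For these matrices he proves that $P_1(y)$ has a single solution $\phi(y)$ and that $\phi$ is Lipschitz. He also observes that any matrix satisfies (GP) almost surely once a random perturbation with a density is added.

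His constant is the largest norm of $A_J^+$ over all sets $J$ of independent columns. This is only an upper bound, because ℓ₁ minimization need not use all of these sets. We ask how large the true constant is, and whether a good design can make it small.

The classical error bounds [4] do not answer this question. They compare a reconstruction with a sparse vector, rather than two reconstructions with each other. Sparse recovery itself is compatible with a small constant: under the restricted isometry property, Lipschitz extension provides a decoder with an absolute constant, see [5, §6.2]. For ℓ₁ methods, Lipschitz continuity and upper bounds are studied in [3,16].

The closest lower bounds concern random matrices. Rademacher and Shu [9] show that Gaussian polytopes are exponentially ill-conditioned for Frank–Wolfe methods, and that wide Gaussian matrices have exponentially ill-conditioned square submatrices. The exact rate for submatrices is found in [13,17]. Here the matrix is arbitrary, and the ill-conditioned submatrix must be the active matrix of an identifiable vector.

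Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $A_I$ consists of the columns indexed by $I$.

**Definition 1.1** *We write $\Lambda(A)=\max\|A_I^+\|$, where $I$ ranges over the supports of non-zero identifiable vectors.*

Lemma 3.2 shows that $\Lambda(A)$ is exactly the Lipschitz constant of $\phi$. It also bounds from below the constant of any selection of minimizers, and that of the Lasso for every value of its parameter.

**Definition 1.2** *Let $\nu(A)=\max\big(\max_j\|a_j\|,\ \|A\|\sqrt{n/N}\big)$. We say that $A$ recovers most $k$-sparse vectors if at least three quarters of the sign vectors with exactly $k$ non-zero entries are identifiable.*

*Put $\tau=n^{-0.52}$. We say that $A$ is $\theta$-spread if no slab $\{x:|\langle x,z\rangle-r|\leqslant\tau\}$, with $\|z\|=1$ and $r\in\mathbb R$, contains more than $2\theta N$ of the $2N$ points $\pm a_j$.*

The number $\nu(A)$ only fixes a scale, and equals 1 for unit-norm tight frames. Being spread is a quantitative counterpart of (GP).

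## 2. Contributions

The first result involves no randomness and no genericity.

**Theorem 2.1** *Suppose that $\mathrm{Ker}(A)\neq\{0\}$, that $\|a_j\|\leqslant1$ for all $j$, and that all $k$-sparse vectors are identifiable, with $k\geqslant1$. Then $\Lambda(A)\geqslant\frac12\sqrt{k-1}$. If $P_1(y)$ has a unique solution for every $y\in\mathrm{Im}(A)$, then $\Lambda(A)\geqslant\sqrt k$.*

The order $\sqrt k$ is optimal in this generality. The $2k+1$ unit vertices of a regular simplex in $\mathbb R^{2k}$ recover all $k$-sparse vectors and give $\Lambda\leqslant\sqrt{2k}$. This example hardly compresses. Our main result concerns matrices that do.

**Theorem 2.2** *For each $K\geqslant2$ there are $c,C>0$ with the following property. Let $(1+1/K)n\leqslant N\leqslant n^K$ and $n^{-c}\leqslant\sigma\leqslant1$. Let $A$ be any matrix with $\nu(A)\leqslant1$, and set*

$$B=A+\sigma G/\sqrt n,$$

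*where $G$ has independent standard Gaussian entries.*

*(i) For every $k$,*
$$\mathbb P\big(B\text{ recovers most }k\text{-sparse vectors and }\Lambda(B)<(N/n)^{ck}\big)\leqslant Cn^{-1/20}.$$

*(ii) With probability at least $1-Cn^{-1/20}$, one has $\log\Lambda(B)\geqslant c\,\sigma^2n/\log(e/\sigma)$.*

*(iii) For $N=2n$ and $A=[\mathrm{Id}\ \ 0]$, with the same probability, $\log\Lambda(B)\leqslant C\sigma^2n\log(e/\sigma)$.*

When the number of measurements is optimal, that is $k\log(N/n)\asymp n$, the bound in (i) is exponential in $n$ at a rate that does not depend on $\sigma$.

For a spread matrix, noise on one column is enough.

**Theorem 2.3** *Let $K\geqslant2$ and let $n$ be large in terms of $K$. Assume that*
$$(1+1/K)n\leqslant N\leqslant n^K,\qquad 0<\theta\leqslant1-1/K,\qquad k\geqslant n^{0.95},\qquad n^{-1/50}\leqslant\sigma\leqslant1.$$
*Let $B$ be a deterministic $\theta$-spread matrix with $\nu(B)\leqslant4$ that satisfies (GP) and recovers most $k$-sparse vectors. Let $A$ be any $n\times N$ matrix with $\nu(A)\leqslant4$, for instance $B$. Put $L=\theta^{-k/20}$.*

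*Then either $\Lambda(B)\geqslant L$, or at least $N/(4K)$ indices $j$ have the following property. If the column $b_j$ of $B$ is replaced by $a_j+\sigma g/\sqrt n$, with $g$ standard Gaussian, the new matrix has $\Lambda\geqslant L$ with probability at least $1-Cn^{-1/20}$.*

This instability occurs at unit scale. Take an identifiable sign vector whose support $I$ attains $\Lambda(A)$, and a unit vector $h$ supported on $I$ with $\|Ah\|=1/\Lambda(A)$. Let $x$ keep the entries of $h$ that agree with these signs, and let $x'=x-h$. By Lemma 3.1, both vectors are identifiable. They have disjoint supports and lie at distance 1, yet their measurements differ by only $1/\Lambda(A)$.

We conjecture that the bound in Theorem 2.2(i) holds without noise for matrices that satisfy (GP) and recover all $k$-sparse vectors. We do not prove this: without noise we obtain only Theorem 2.1. A related question for arbitrary square submatrices is the conjecture of Balan and Wang [2]. The numerical exponents above are not optimized.

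## 3. Preliminary Lemmas

A *circuit* is a unit vector of $\mathrm{Ker}(A)$ with minimal support. Its support determines it up to sign. For weights $w\in(0,\infty)^N$ and a sign vector $s$ with support $I$, put

$$D_w(s,h)=\sum_{j\in I}w_js_jh_j+\sum_{j\notin I}w_j|h_j|.$$

We also write $Q(A)=\{d:\|A^td\|_\infty\leqslant1\}$ and, for $d\in Q(A)$, $I(d)=\{j:|\langle a_j,d\rangle|=1\}$. The first lemma is standard.

**Lemma 3.1** *Let $x$ have sign $s$ and support $I$.*

*(i) The vector $x$ minimizes $\sum w_j|x_j|$ on $x+\mathrm{Ker}(A)$ if and only if $D_w(s,h)\geqslant0$ for all circuits $h$. We then call $s$ $w$-optimal. It is the only minimizer if and only if all these inequalities are strict. We then call $s$ strictly $w$-optimal. Both properties persist when entries of $s$ are set to zero.*

*(ii) The vector $x$ is identifiable if and only if $A_I$ is injective and some $d\in Q(A)$ satisfies $I(d)=I$ and $A_I^td=s_I$.*

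**Proof:** $D_w(s,h)$ is the one-sided derivative of the weighted norm at $x$ in direction $h$. Every kernel vector is a positive combination of circuits whose non-zero entries agree with it in sign [11], and $D_w(s,\cdot)$ is linear on such combinations. Setting an entry of $s$ to zero cannot decrease $D_w$. This proves (i). Part (ii) is [8, Theorem 4.30]. ■

If $A$ has rank $n$ and satisfies (GP), then $|I(d)|\leqslant n$ on the polytope $Q(A)$. Each vertex $v$ then gives an identifiable support $I(v)$ of size $n$. Every identifiable support lies in one of these, and $|I(d)|=n-1$ in the relative interior of each edge.

**Lemma 3.2** *Any map selecting a solution of $P_1(y)$ has Lipschitz constant at least $\Lambda(A)$. Equality holds when solutions are always unique. The lower bound also holds for the Lasso $\min_x\frac12\|y-Ax\|^2+\gamma\|x\|_1$, for every $\gamma>0$.*

**Proof:** Let $s$ be identifiable, with support $I$ and with $d$ as in Lemma 3.1(ii). Every $x$ with sign $s$ is the only solution of $P_1(Ax)$. It is also a Lasso solution at $y=Ax+\gamma d$. All Lasso solutions there share the residual $\gamma d$, so they are supported on $I$ and equal $x$. These vectors $x$ fill an open subset of $\mathbb R^I$, which gives the lower bounds.

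Under uniqueness, $\phi$ is continuous [7]. Along any segment it agrees piecewise with maps $A_I^+$ for identifiable supports $I$, which gives equality. ■

The next result is due to Dadush and Hähnle [6].

**Lemma 3.3** *Suppose that each vertex normal cone of an $m$-dimensional polytope in $\mathbb R^m$ contains a ball of radius $\rho$ centered at a unit vector. Then the graph of the polytope has diameter at most $8m\rho^{-1}(1+\log\rho^{-1})\leqslant8m/\rho^2$.*

The following lemma is our main probabilistic tool. Exposing one Gaussian column against many thin events is an idea used in [9]. Our events may be strongly correlated, so we first remove their common directions, by an iteration in the spirit of the reduction to spread families in [1].

**Lemma 3.4** *Let $t$ be large and $\log M\geqslant t^{18}$. Let $\Pi_1,\dots,\Pi_M$ be two-dimensional subspaces of $\mathbb R^n$, with orthogonal projections $P_p$. Assume that, for $p\neq q$, every unit vector of $\Pi_p$ is at distance at least $1/t$ from $\Pi_q$. Let $\Delta_p\subset\Pi_p$ be a disc of radius $M^{-1/3}$ whose center has norm at most $t$. Then, for a standard Gaussian vector $g$ and an absolute constant $C$,*
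$$\mathbb P(P_pg\in\Delta_p\text{ for some }p)\geqslant1-C/t.$$

**Proof:** *Removing common directions.* Start with $U=\{0\}$ and $\mathcal E=\{1,\dots,M\}$. Suppose that some unit vector $z\perp U$ satisfies $\|P_pz\|>t^{-6}$ for more than a fraction $e^{-t^5}$ of the indices $p\in\mathcal E$. Then add $z$ to $U$, keep only these indices, and repeat. The chosen vectors are orthonormal and $\mathrm{tr}\,P_p=2$, so the procedure stops with
$$\dim U\leqslant2t^{12},\qquad|\mathcal E|\geqslant Me^{-2t^{17}}.$$

Say that $p$ is *near* a subspace $W$ if some unit vector of $\Pi_p$ lies within $1/(3t)$ of $W$. For distinct $p$, the projections of these vectors on $W$ are $1/(3t)$-separated points of the unit ball. Hence, when $\dim W\leqslant2t^{12}+2$,
$$\#\{p\text{ near }W\}\leqslant(1+6t)^{\dim W}\leqslant e^{t^{13}}.\tag{1}$$

Discard the indices near $U$ and those with $\|P_pP_Ug\|>t$. Since $\mathbb E\|P_pP_Ug\|^2\leqslant2$, Markov's inequality shows that, with probability at least $1-6/t^2$, the remaining set $\mathcal E'$ has size at least $|\mathcal E|/2$. We condition on such a value of $P_Ug$.

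For $p\in\mathcal E'$, let $\Pi'_p=P_{U^\perp}\Pi_p$, with projection $P'_p$. On $U^\perp$ we have $P_p=P_pP'_p$, and the map $P_p:\Pi'_p\to\Pi_p$ has singular values in $[1/(3t),1]$. So the event $P_pg\in\Delta_p$ contains an event $H_p=\{P'_pg\in\Delta'_p\}$, where $\Delta'_p$ is a disc of radius $M^{-1/3}$ inside the centered ball of radius $7t^2$. In particular
$$\mathbb P(H_p)\geqslant\tfrac12M^{-2/3}e^{-25t^4}.\tag{2}$$

*Second moment.* Put $R_{pq}=\mathbb P(H_p\cap H_q)/(\mathbb P(H_p)\mathbb P(H_q))$ and $\varrho=\|P'_pP'_q\|$. When $\varrho<1$, the covariance $\Sigma$ of the four-dimensional vector $(P'_pg,P'_qg)$ satisfies $\det\Sigma\geqslant(1-\varrho^2)^2$ and $\mathrm{Id}-\Sigma^{-1}\preceq\varrho\,\mathrm{Id}$. Comparing densities on $\Delta'_p\times\Delta'_q$ gives
$$R_{pq}\leqslant(1-\varrho^2)^{-1}e^{49\varrho t^4}.$$
Fix $q\in\mathcal E'$ and divide the indices $p\in\mathcal E'$ into three groups.

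- Apply the stopping rule to an orthonormal basis of $\Pi'_q$. For all but a fraction $4e^{-t^5}$ of the indices, we get $\varrho\leqslant3\sqrt2\,t^{-5}$, hence $R_{pq}\leqslant1+C/t$.
- Among the others, those not near $U+\Pi_q$ have $1-\varrho^2\geqslant1/(9t^2)$. They contribute at most $36t^2e^{49t^4-t^5}$ to the average of $R_{pq}$ over $p$.
- For the rest, use $R_{pq}\leqslant1/\mathbb P(H_q)$. By (1) and (2), they contribute at most $4M^{-1/3}e^{2t^{17}+t^{13}+25t^4}$.

The last two contributions are below $1/t$ for large $t$. Thus $Z=|\mathcal E'|^{-1}\sum_{p\in\mathcal E'}\mathbf 1_{H_p}/\mathbb P(H_p)$ has mean 1 and variance $O(1/t)$. Chebyshev's inequality concludes the proof. ■

**Lemma 3.5** *Let $B$ be as in Theorem 2.2, with $\sigma\geqslant n^{-c_1}$ and $c_1=1/(1000K^2)$. For large $n$, the following hold with probability $1-O(1/n)$.*

*(i) $B$ satisfies (GP) and $\nu(B)\leqslant4$.*

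*(ii) $B$ is $\theta$-spread for $\theta=(n/N)^{c_1}$.*

*(iii) All $k_0$-sparse vectors are identifiable, where $k_0=\lfloor c_2\sigma^2n/\log(eN/(\sigma^2n))\rfloor$ and $c_2>0$ is absolute.*

**Proof:** (i) Condition (GP) holds almost surely. Outside an event of probability $(N+1)e^{-n/2}$, the columns of $G$ have norm at most $2\sqrt n$ and $\|G\|\leqslant\sqrt N+2\sqrt n$.

(ii) Suppose that (i) holds and (ii) fails. Then some slab, with parameters $(z,r)$, contains more than $\theta N$ of the columns $b_j$. Replace $r$ by the nearest multiple of $\tau$, and $z$ by the nearest point $z'$ of a fixed $\delta$-net of the sphere, where $\delta=\tau\sqrt{n\theta}/(4\log n)$.

Since $\|B\|^2\leqslant16N/n$, at most $\theta N/\log^2n$ columns have $|\langle b_j,z-z'\rangle|>\tau$. So one of at most $(3/\delta)^n\cdot11/\tau$ fixed slabs of half-width $3\tau$ contains at least
$$m=\lceil(1-\log^{-2}n)\,\theta N\rceil\geqslant\big(1+\tfrac1{2K}\big)n$$
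columns. Each column falls in a given such slab independently, with probability at most $3\tau\sqrt n/\sigma$. As $\tau\sqrt n=n^{-1/50}$ and $\theta\geqslant n^{-Kc_1}$, the total probability is at most
$$\frac{11}\tau\Big(\frac3\delta\Big)^n\Big(\frac{3e\tau\sqrt n\,N}{\sigma m}\Big)^m\leqslant\frac{11}\tau\,n^{n(1/50+Kc_1)-m(1/50-3Kc_1)}\leqslant e^{-n}.$$

(iii) If the claim fails, $\mathrm{Ker}(B)$ meets $T=\{h:\|h\|=1,\ \|h\|_1\leqslant2\sqrt{k_0}\}$. Gordon's comparison inequality, in the form of [14, Theorem 3], gives
$$\mathbb P\Big(\min_{h\in T}\big\|\tfrac{\sqrt n}\sigma Ah+Gh\big\|<1\Big)\leqslant2\,\mathbb P\Big(\min_{h\in T}\big[\|\tfrac{\sqrt n}\sigma Ah+g\|+\langle g',h\rangle\big]\leqslant1\Big),$$
where $g,g'$ are independent standard Gaussian vectors. Put $X=\sup_T\langle A^tg,h\rangle$ and $X'=\sup_T\langle g',h\rangle$. The minimum on the right is at least
$$\|g\|-\frac{\sqrt n\,X}{\sigma\|g\|}-X'.\tag{3}$$

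For any vector $\xi$ and any $r>0$, we have $\sup_T\langle\xi,h\rangle\leqslant2r\sqrt{k_0}+\|(|\xi|-r)_+\|$. The coordinates of $A^tg$ and $g'$ are centered Gaussians of variance at most 1. So $X$ and $X'$ have mean at most $2r\sqrt{k_0}+(2Ne^{-r^2/2})^{1/2}$. This is below $\sigma\sqrt n/20$ if $r^2$ is a large multiple of $\log(eN/(\sigma^2n))$ and $c_2$ is small.

Both variables are Lipschitz functions of the Gaussian vectors, with squared constant at most $V=\min(4k_0,N/n)$. Each therefore exceeds $\sigma\sqrt n/10$ with probability at most $\exp(-\sigma^2n/(800V))$. This is at most $1/n$: use $V\leqslant N/n$ if $N\leqslant n^{3/2}$, and $V\leqslant4k_0$ otherwise. Outside these events, (3) exceeds 1 as soon as $\|g\|\geqslant0.9\sqrt n$, which fails with exponentially small probability. ■

## 4. Proofs

### 4.1. *Proof of Theorem 2.1*

We distinguish two cases. The first uses a wall-crossing argument of the kind familiar from toric geometry [10]. The second uses the Gale transform [18].

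**(i) Solutions are always unique.** Let $\Omega$ be the set of weights $w$ for which every $w$-optimal sign vector is strictly $w$-optimal. By Lemma 3.1, $\Omega$ is open, and the family of optimal sign vectors is locally constant on it. By assumption it contains $\mathbf 1=(1,\dots,1)$.

Consider the finitely many hyperplanes $\{w:\sum_j\pm w_jh_j=0\}$, where $h$ is a circuit. Choose a segment of weights that starts off these hyperplanes, very close to $\mathbf 1$, and meets them one at a time. Let it end where one weight $w_j$, with $j$ in the support of a circuit, is so large that the $j$-th basis vector is not optimal.

The family of optimal signs changes along this segment, so the segment has a first point $w^*\notin\Omega$. Before $w^*$, the optimal sign vectors are exactly the identifiable ones. Let $w$ be a point just before $w^*$.

At $w^*$ there are a minimizer $x$ and a circuit $h$ such that $x+\varepsilon h$ is also a minimizer for small $\varepsilon>0$. Restrict the sign of this second minimizer to the support $J$ of $h$. This gives a $w^*$-optimal sign vector $s$ with support exactly $J$. Testing it against $\pm h$ shows that $\sum_jw^*_js_jh_j=0$. Orient $h$ so that
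$$\sum_jw_js_jh_j>0,\tag{4}$$
and put $J_+=\{j:s_jh_j>0\}$. By (4), the restriction $s^+$ of $s$ to $J_+$ has $D_w(s^+,-h)<0$. It is therefore not identifiable, and $|J_+|\geqslant k+1$.

For $i\in J_+$, let $s^i$ be $s$ with entry $i$ set to zero. It is $w^*$-optimal. Since $w^*$ lies on only one hyperplane, $D_{w^*}(s^i,h')>0$ for all circuits $h'\neq\pm h$. Moreover $D_{w^*}(s^i,-h)=2w_i^*|h_i|>0$. These strict inequalities persist at $w$, and $D_w(s^i,h)>0$ by (4). Hence $s^i$ is identifiable for *every* $i\in J_+$.

Choose $i\in J_+$ with $|h_i|$ minimal. Then
$$\|h_{J\setminus\{i\}}\|\geqslant\sqrt k\,|h_i|,\qquad\|A_{J\setminus\{i\}}h_{J\setminus\{i\}}\|=\|h_ia_i\|\leqslant|h_i|.$$
Thus $\Lambda(A)\geqslant\sqrt k$.

**(ii) Some $P_1(y)$ has several solutions.** We may assume $k\geqslant2$. By duality there is $d\in Q(A)$ such that $A_{I(d)}$ is not injective. Choose one with $I=I(d)$ of minimal size, and change the signs of columns so that $\langle a_j,d\rangle=1$ on $I$.

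Let $W=\mathrm{Ker}(A_I)\subset\mathbb R^I$ and $m=\dim W$. Let $f_j$ be the projection on $W$ of the $j$-th basis vector, so that $z_j=\langle z,f_j\rangle$ for $z\in W$. We need two facts.

(a) *Every non-zero $z\in W$ has at least $k+1$ negative entries.* Indeed $\sum z_j=\langle A_Iz,d\rangle=0$. The positive and negative parts of $z$ have the same image and the same ℓ₁ norm, so neither is identifiable.

(b) *If $\sum_{j\in E}\lambda_jf_j=0$ with $E\neq\emptyset$ and all $\lambda_j>0$, then $I\setminus E$ is an identifiable support and $|E|\geqslant m+1$.* Indeed $\lambda\perp W$, so $\lambda=A_I^td'$ for some $d'$. For small $\varepsilon>0$, we have $d-\varepsilon d'\in Q(A)$ and $I(d-\varepsilon d')=I\setminus E$. By minimality $A_{I\setminus E}$ is injective, and Lemma 3.1(ii) applies. Injectivity also means that the dependent family $(f_j)_{j\in E}$ spans $W$.

For $i\in I$, an *$i$-wall* is a cone generated by $m-1$ independent vectors $f_j$ with $j\neq i$. For $m=1$ it is $\{0\}$. Such walls exist because $\sum_jf_j=0$. By (b), none contains $-f_i$.

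*Claim.* Suppose that $-f_i$ is at distance less than $\delta$ from an $i$-wall. Then there are a unit vector $z\in W$, an index $i'$, and a set $S$ indexing $m-1$ independent vectors, such that
$$z_S=0,\qquad0<z_i<\delta,\qquad-(k+1)^{-1/2}\leqslant z_{i'}<0,$$
and $S\cup\{i,i'\}$ carries a positive dependence as in (b).

To prove this, take a segment inside the open ball of radius $\delta$ about $-f_i$. Let it run from a point $y_0$ very close to $-f_i$ to a point of the given wall. For generic endpoints, $y_0$ lies in no hyperplane spanned by the $f_j$, and the segment avoids every span of $m-2$ of them. Its first point $y_1$ on an $i$-wall is then in the relative interior of a wall, generated by some $(f_j)_{j\in S}$. Let $z$ be the unit normal to this wall with $\langle z,y_0\rangle<0$.

Take any $j\neq i$ with $z_j<0$; such indices exist by (a). The points just before $y_1$ lie in the interior of the simplicial cone indexed by $S\cup\{j\}$. The boundary of this cone consists of $i$-walls, so $y_0$ and $-f_i$ also lie in its interior. This gives the positive dependence, and it shows that $z_i>0$. Also $z_i=\langle z,y_1+f_i\rangle<\delta$. By (a), the negative entry of $z$ of least modulus provides $i'$. The claim follows.

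Apply the claim first with any $i$ and a large $\delta$. Then $-f_{i'}$ lies in the simplicial cone indexed by $S\cup\{i\}$, at distance $|z_{i'}|$ from the hyperplane of one of its facets. So it is within $(k+1)^{-1/2}$ of the boundary of this cone, hence of an $i'$-wall.

Now apply the claim to $i'$, with any $\delta>(k+1)^{-1/2}$. By (b), we obtain an identifiable support $J$ and a unit kernel vector $z$ with only two non-zero entries outside $J$, both of modulus less than $\delta$. Therefore $\|z_J\|^2\geqslant1-2\delta^2$ and $\|A_Jz_J\|\leqslant2\delta$. Letting $\delta$ decrease to $(k+1)^{-1/2}$ gives $\Lambda(A)\geqslant\frac12\sqrt{k-1}$. ■

### 4.2. *Proof of Theorem 2.2*

We use Theorem 2.3, which is proved independently in Section 4.3. By increasing $C$, we may assume that $n$ is large. Take $c\leqslant c_1/20$, $\theta=(n/N)^{c_1}$ and $L=\theta^{-k/20}$. Choose $K'\geqslant K$, depending only on $K$, so that $\theta\leqslant1-1/K'$.

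**(i) and (ii).** Suppose first that $k\geqslant n^{0.95}$. Call an index $j$ *critical* if
$$\mathbb P\big(\Lambda(B)<L\mid(b_i)_{i\neq j}\big)\leqslant Cn^{-1/20},$$
with $C$ as in Theorem 2.3. This property depends only on the columns other than $b_j$.

Let $\mathcal B$ be the event that the conclusions of Lemma 3.5 hold, that $B$ recovers most $k$-sparse vectors, and that $\Lambda(B)<L$. On $\mathcal B$, Theorem 2.3 provides at least $N/(4K')$ critical indices. Hence
$$\mathbb P(\mathcal B)\leqslant\frac{4K'}N\sum_j\mathbb P\big(\Lambda(B)<L,\ j\text{ critical}\big)\leqslant4K'Cn^{-1/20}.$$
With Lemma 3.5, this proves (i) for $k\geqslant n^{0.95}$.

The level $k_0$ of Lemma 3.5(iii) exceeds $n^{0.95}$. So $\Lambda(B)\geqslant(N/n)^{ck_0}$ with probability $1-O(n^{-1/20})$, which gives (i) for smaller $k$. It also gives (ii), after decreasing $c$, because
$$\log\frac{eN}{\sigma^2n}\leqslant C\log\frac Nn\,\log\frac e\sigma .$$

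**(iii).** Write $B=[\mathrm{Id}+E_1\ \ E_2]$. With probability at least $1-2e^{-n/2}$, both $\|E_1\|$ and $\|E_2\|$ are at most $3\sigma$.

If $\sigma\leqslant1/6$, every $d\in Q(B)$ then has $\|d\|\leqslant2\sqrt n$. So $I(d)$ contains at most $\|E_2^td\|^2\leqslant36\sigma^2n$ of the last $n$ indices. The supports given by the vertices of $Q(B)$ therefore belong to a fixed family of at most $\exp(C\sigma^2n\log(e/\sigma))$ sets of size $n$. For $\sigma>1/6$, the family of all such sets satisfies the same bound.

For each fixed $J$ of size $n$, the estimate of [12] gives $\mathbb P(\|B_J^{-1}\|\geqslant x)\leqslant2.35\,n/(\sigma x)$. A union bound over the family concludes the proof. ■

### 4.3. *Proof of Theorem 2.3*

Assume that $\Lambda(B)<L$. Put $Q=Q(B)$, $t=n^{1/20}$ and $\ell=1/(256n^3L^2)$. Since $B$ is spread, $\|d\|\leqslant1/\tau$ on $Q$. In particular $B$ has rank $n$.

We first find many edges of $Q$ that are not too short and that span well-separated planes. We then show that the constraint of the new column cuts one of them almost tangentially.

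**Lemma 4.1** *There are $M\geqslant\theta^{-k/2}$ edges of $Q$ with the following properties. Each has length at least $\ell$. The line through each is at distance at least $\sqrt{k-1}/\log n$ from the origin. Their linear spans $\Pi_1,\dots,\Pi_M$ satisfy the separation assumption of Lemma 3.4.*

**Proof:** Suppose that fewer than $\theta^{-k/2}$ edges have been chosen. We construct another.

Draw distinct indices $j_1,\dots,j_k$ and signs $s_1,\dots,s_k$ uniformly at random. Put $S=\{j_1,\dots,j_{k-1}\}$ and
$$V=\{z:\ s_l\langle b_{j_l},z\rangle\text{ takes the same value for all }l<k\}.$$
We show that the following three events can occur together.

(a) *The drawn sign vector is identifiable, and remains so when $s_k$ is reversed.* This has probability at least $1/2$.

(b) *One has $\|B_S\|\leqslant\log n$.* Here $k\leqslant n$, so $\|b_j\|^2\leqslant16$ and $k\|B\|^2/N\leqslant16$. The matrix Chernoff bound for sampling without replacement [15, Theorem 2.2] gives
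$$\mathbb P(\|B_S\|^2\geqslant x)\leqslant n(16e/x)^{x/16}\qquad(x\geqslant16).$$
So (b) has probability $1-o(1)$.

(c) *Every unit vector in an earlier plane is at distance at least $1/t$ from $V$.* Suppose that (b) holds and (c) fails. Fix a $1/t$-net, of size at most $7t$, on the unit circle of each earlier plane. Some net point $z$ is within $2/t$ of $V$, so for some real $r$,
$$\sum_{l<k}\big(s_l\langle b_{j_l},z\rangle-r\big)^2\leqslant4t^{-2}\log^2n.$$
At most $k_1=\lceil16n^{0.94}\log^2n\rceil=o(k)$ terms exceed $\tau^2/4$. Round $r$ to a multiple of $\tau$. Then all but $k_1$ of the points $s_lb_{j_l}$, $l<k$, lie in one of at most $11/\tau$ fixed slabs with normal $z$ and half-width $\tau$.

For a fixed slab, let $\pi_j\in\{0,\frac12,1\}$ be the proportion of the two points $\pm b_j$ that it contains. The mean of the $\pi_j$ is at most $\theta$. By Maclaurin's inequality, any $i$ prescribed draws all lie in the slab with probability at most $\theta^i$. The probability that (b) holds and (c) fails is therefore at most
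$$\theta^{-k/2}\,\frac{77t}\tau\binom k{k_1}\theta^{k-1-k_1}=o(1).$$

Fix a draw satisfying (a), (b) and (c), and consider the face
$$F=\{d\in Q:\ s_l\langle b_{j_l},d\rangle=1\text{ for all }l<k\}\subset V.$$
By (a) and Lemma 3.1(ii), the function $\langle b_{j_k},\cdot\rangle$ takes both values $\pm1$ on $F$. So $F$ has Euclidean diameter at least $1/2$.

The normal cone of $Q$ at a vertex $v$ is generated by the signed columns indexed by $I(v)$. Since $\|B_{I(v)}^{-1}\|<L$, it contains the ball of radius $1/L$ about their sum, which has norm at most $4n$. Projecting on the direction space of $F$ and rescaling shows that Lemma 3.3 applies to $F$ with $\rho=1/(4nL)$. The graph of $F$ thus has diameter at most $128n^3L^2$, and some edge of $F$ has length at least $\ell$.

Every point $d$ on the line through this edge has $\|B_S^td\|=\sqrt{k-1}$. By (b), this line is at the required distance from the origin. The edge spans a plane contained in $V$, so (c) gives the separation from earlier planes. That condition is symmetric, since it concerns the smallest principal angle between two planes. ■

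*A target disc for each edge.* Consider edge number $p$. Let $v_p$ be its midpoint, $u_p$ a unit vector in its direction, and $R_p=I(v_p)$, a set of size $n-1$. Put $\varepsilon=1/(2L)$, and define $a_p^*\in\Pi_p$ by
$$\langle a_p^*,v_p\rangle=1,\qquad\langle a_p^*,u_p\rangle=\varepsilon.$$
At the point of the line closest to the origin, this linear form has modulus at most $1+\varepsilon/\tau\leqslant2$. Lemma 4.1 then gives
$$\|a_p^*\|\leqslant3\log n/\sqrt k.\tag{5}$$

Let $\eta=\varepsilon\ell\tau/4$. Suppose that a column $b_j$ with $j\notin R_p$ is replaced by a vector $a$ satisfying
$$\|P_pa-a_p^*\|\leqslant\eta,\tag{6}$$
and call the new matrix $B'$. On the edge, $\langle a,\cdot\rangle$ differs from $\langle a_p^*,\cdot\rangle$ by at most $\varepsilon\ell/4$. It is therefore below 1 at one endpoint and above 1 at the other, and it equals 1 at an interior point $d$.

This point belongs to $Q(B')$, and its active set there is exactly $J=R_p\cup\{j\}$. The vector $u_p$ spans the orthogonal complement of the columns indexed by $R_p$, and $0<\langle a,u_p\rangle\leqslant2\varepsilon$. So $B'_J$ is invertible, and $J$ is an identifiable support by Lemma 3.1(ii). Since $\|(B'_J)^tu_p\|\leqslant2\varepsilon$, condition (6) implies $\Lambda(B')\geqslant L$.

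*Choice of the column.* Say that $j$ is *usable* for $p$ if $j\notin R_p$ and $\|P_pa_j\|\leqslant\log n/\sqrt n$. We have $\sum_j\|P_pa_j\|^2\leqslant2\|A\|^2\leqslant32N/n$. So each $p$ has at least
$$N-n-32N/\log^2n\geqslant N/(2K)$$
usable indices. By double counting, at least $N/(4K)$ indices $j$ are usable for at least $M/(4K)$ edges each. Fix such a $j$, and let $M'$ be the number of edges for which it is usable.

For $a=a_j+\sigma g/\sqrt n$, condition (6) says that $P_pg$ lies in a disc of $\Pi_p$. By (5), its center has norm at most
$$\frac{(3\sqrt{n/k}+1)\log n}{\sigma}\leqslant4n^{0.045}\log n\leqslant t.$$
Its radius is at least
$$\eta\geqslant n^{-4}\theta^{3k/20}\geqslant(M')^{-1/3},$$
because $M'\geqslant\theta^{-k/2}/(4K)$ and $3/20<1/6$. Finally,
$$\log M'\geqslant k/(2K)-\log(4K)\geqslant n^{0.9}=t^{18}.$$
By Lemma 3.4, condition (6) holds for one of these edges with probability at least $1-Cn^{-1/20}$. ■
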